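# Minimax Estimation of the Gradient Outer Product at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the expected gradient outer product $\mathbb E[\nabla f(X)\nabla f(X)^T]$ from $n$ labeled samples, when no gradients are observed and the label noise $\sigma$ may be anywhere in $[0,1]$. The function $f$ is Hölder of order $s=1+\beta>1$ on the $d$-dimensional torus, and the inputs are i.i.d. with a known smooth positive density. For $d\ge3$ we prove that the minimax error is, up to constants,

$$
\frac{\sigma+n^{-s/d}}{\sqrt n}+\Big(\frac{\sigma^2}{n}\Big)^{\frac{4\beta}{4s+d}}+n^{-\frac{2\beta}{d}-\frac{2\beta}{d+4\beta}} .
$$

The last term is absent from the classical theory of quadratic functionals. It is attained by a signed local kernel statistic whose bandwidth is polynomially smaller than the sample spacing. We also determine the rate for $d=2$, up to a logarithm at the single value $s=5/3$. In the plane, nearly collinear triples can be more informative than close pairs, and an additional noise regime appears. For noiseless data of moderate smoothness, i.i.d. inputs are polynomially better than every fixed design and polynomially worse than randomized queries.

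## 1 Introduction

The expected gradient outer product (EGOP) records the directions along which a regression function varies. Given independent observations

$$
X_i\sim p,\qquad Y_i=f(X_i)+\sigma\xi_i,\qquad \xi_i\sim\mathcal N(0,1),\qquad i=1,\dots,n, \tag{1}
$$

with noise independent of the inputs, the task is to estimate the matrix

$$
G(f)=\int\nabla f(x)\nabla f(x)^T p(x)\,dx .
$$

This matrix is used for dimension reduction in multi-index models [20, 14, 23], for metric learning [22], and to describe feature learning in neural networks [18]. Its leading eigenspace is known in scientific computing as the active subspace [6]. Its trace is the Dirichlet energy of $f$.

As an example, suppose a simulator has been run at $n$ random parameter settings, and we wish to find the influential parameter directions from the stored outputs. No gradients were recorded, and no further runs are available for finite differences. The outputs are exact or carry a small numerical error. The relevant noise level is then zero or close to zero.

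Earlier work on the EGOP gives upper bounds under several forms of access to $f$. Trivedi et al. [22] constructed a consistent estimator with a nonparametric rate. Yuan et al. [23] obtained the rate $n^{-1/2}$ for a smoothed surrogate of $G$ when the input distribution is known. The usual analysis of active subspaces assumes gradient evaluations [6], and Eftekhari et al. [9] replace these by difference quotients between nearby points.

For fixed $\sigma>0$, the entries of $G$ belong to the classical theory of quadratic functionals [2, 8, 10, 15]. That theory leads to the rate $\sigma/\sqrt n+(\sigma^2/n)^{4(s-1)/(4s+d)}$. This expression vanishes with $\sigma$, so it cannot describe the example above.

Rates that remain valid as $\sigma\to0$ are known for other targets. DeVore et al. [7] obtained them for recovering $f$, and Blanchet et al. [3] for the moments of $f$. For noiseless recovery and integration in Sobolev spaces, Krieg et al. [17] showed that i.i.d. inputs are essentially as good as optimally randomized ones. Combining such a recovery with a first-order correction estimates $G$ from exact labels with error $n^{-2(s-1)/d}+n^{-s/d-1/2}$. To our knowledge, the following questions have remained open.

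**Question 1.** *What is the minimax error for estimating the EGOP from i.i.d. labeled samples, as a joint function of $n$ and $\sigma$?*

**Question 2.** *With exact labels, are i.i.d. inputs as useful as inputs chosen by the learner, as they are for recovery and integration?*

We answer Question 1 for periodic Hölder functions and a known input density, for every $d\ge2$, $s>1$ and $\sigma\in[0,1]$ (Theorems 3.5, 4.2 and 4.3). The bounds match up to constants, except for a logarithmic gap at $(d,s)=(2,5/3)$.

The answer to Question 2 is negative (Proposition 4.4). For instance, when $d=4$ and $s=2$, no fixed design improves on $n^{-1/2}$. The optimal rate with i.i.d. inputs is $n^{-3/4}$, and randomized queries achieve $n^{-1}$.

Our estimator applies a signed local kernel to the squared differences of the residuals of a pilot fit. The bias calculation is the classical one for integrated squared derivatives [2, 12]. As in [5], the kernel statistic is controlled through its small-bandwidth mean and the mass of the kernel, without positive definiteness. Pairs closer than the sample spacing, and priors that agree on isolated observations, were used in [19, 21]. Three-point residuals go back to [11].

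Two further ingredients give the sharp rates. In the lower bound, a multiscale random function hides the slope between close points. In the planar upper bound, an exact identity moves a pair statistic to a coarser scale at the price of a triple statistic with small variance.

Section 2 gives the setting and notation. Section 3 presents the estimator and the main theorem. Section 4 treats the plane, non-uniform inputs and other designs, and Section 5 discusses the remaining questions. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Function class and risk

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, let $s>1$, and put $m=\lceil s\rceil-1$. The class $\mathcal H^s$ is the unit ball of the norm

$$
\|f\|_{C^s}=\max_{|j|\le m}\|\partial^j f\|_\infty+\max_{|j|=m}\sup_{x\ne y}\frac{|\partial^jf(x)-\partial^jf(y)|}{|x-y|^{s-m}} .
$$

Until Section 4.2, $p$ is the uniform density on $\mathbb T^d$. The parameters $s$ and $\sigma\in[0,1]$ are known. The minimax risk is

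$$
\mathcal R(n,\sigma)=\inf_{\widehat G}\ \sup_{f\in\mathcal H^s}\ \mathbb E\|\widehat G-G(f)\|_{\rm op}.
$$

Let $\partial$ be the derivative along a fixed unit vector $e_0$, and define

$$
\mathcal E(f)=\int(\partial f)^2=e_0^TG(f)e_0 .
$$

By polarization, finitely many such quantities determine $G$ linearly. It therefore suffices to prove upper bounds for $\mathcal E$. In lower bounds we take $\partial=\partial_1$.

### 2.2 Notations

The relation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means that both $A\lesssim B$ and $B\lesssim A$. Constants depend only on $(d,s)$, and in Theorem 4.3 also on $p$. The squared Hellinger distance is $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

| Symbol | Meaning |
|---|---|
| $\beta=s-1$ | regularity of the gradient |
| $a=\min\{\beta,1\}$ | Hölder exponent of the gradient |
| $r=n^{-1/d}$ | sample spacing |
| $\tau=\sigma/r^s$ | noise relative to the noiseless recovery error |
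| $h=\max\{r,(\sigma^2/n)^{1/(2s+d)}\}$ | resolution of the pilot fit |
| $\gamma=rt$ | kernel bandwidth, or scale of an oscillation |

We name three rates:

$$
\varepsilon_{\rm lin}=\frac{\sigma+r^s}{\sqrt n},\qquad
\varepsilon_{\rm noise}=\Big(\frac{\sigma^2}n\Big)^{\frac{4\beta}{4s+d}},\qquad
\varepsilon_{\rm pair}=n^{-\frac{2\beta}d-\frac{2\beta}{d+4\beta}} .
$$

To compare them, put

$$
t_0=n^{-1/(d+4\beta)},\qquad t_y=(\tau^y/n)^{1/(d+4\beta+y)}\quad(y>0). \tag{2}
$$

Then $\varepsilon_{\rm pair}=(rt_0)^{2\beta}$ and $\varepsilon_{\rm noise}=(rt_4)^{2\beta}$. The number $t_y$ is a weighted geometric mean of $t_0$ and $\tau$, and the weight of $\tau$ increases with $y$. Comparing exponents also gives

$$
\varepsilon_{\rm pair}\le r^s/\sqrt n\qquad\text{whenever}\quad 2(\beta-1)(d+4\beta)\ge d^2. \tag{3}
$$

## 3 Minimax rates for the gradient outer product

Replacing $n$ by a constant multiple changes all our rates by constant factors. We therefore describe the estimator with two independent samples of size $n$.

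### 3.1 Pilot fit and residuals

The first sample produces a fit whose error is small together with its gradient.

**Lemma 3.1 (Pilot fit).** *There is an estimator $\hat f$ such that, for every $f\in\mathcal H^s$, the residual $u=f-\hat f$ satisfies $\|u\|_{C^s}\lesssim1$, and $\|\nabla^2\hat f\|_\infty\lesssim h^{a-1}$. Moreover, for every $z\in\mathbb R^d$,*

$$
\mathbb E\|u\|_4^4\lesssim h^{4s},\qquad
\mathbb E\|\nabla u\|_4^4\lesssim h^{4\beta},\qquad
\mathbb E\|\nabla u(\cdot+z)-\nabla u\|_4^4\lesssim h^{4\beta}(|z|/h)^{4a}.
$$

Integration by parts gives

$$
\mathcal E(f)=\mathcal E(\hat f)-2\int u\,\partial^2\hat f+\mathcal E(u). \tag{4}
$$

On the second sample we observe $R_i=Y_i-\hat f(X_i)=u(X_i)+\sigma\xi_i$. The middle term of (4) is estimated by a sample mean, so the main task is to estimate $\mathcal E(u)$.

### 3.2 The local kernel statistic and its mean

For a bounded function $k$ supported in a ball of radius less than $1/2$ around the origin, define

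$$
U[k]=\frac1{n(n-1)}\sum_{i\ne j}k(X_j-X_i)(R_j-R_i)^2 .
$$

Its mean given the pilot is $\int kD$, where

$$
D(v)=\|u(\cdot+v)-u\|_2^2+2\sigma^2 .
$$

Fix a smooth even function $K$ supported in $B(0,1/4)$, with integral one and vanishing moments of orders $1,\dots,\lceil2s\rceil$. Put

$$
K_\gamma=\gamma^{-d}K(\cdot/\gamma),\qquad k_\gamma=\tfrac12\partial^2K_\gamma .
$$

The kernel $k_\gamma$ has integral zero, which removes $\sigma^2$ from the mean.

**Lemma 3.2 (Bias).** *If $\|u\|_{C^s}\lesssim1$ and $0<\gamma\le1$, then $|\int k_\gamma D-\mathcal E(u)|\lesssim\gamma^{2\beta}$.*

Our estimator is

$$
\widehat{\mathcal E}=\mathcal E(\hat f)-\frac2n\sum_{i=1}^nR_i\,\partial^2\hat f(X_i)+U[k_\gamma]. \tag{5}
$$

### 3.3 Control of the estimation error

**Proposition 3.3.** *For $f\in\mathcal H^s$ and $0<\gamma\le1$,*

$$
\mathbb E|\widehat{\mathcal E}-\mathcal E(f)|\lesssim
\gamma^{2\beta}+\frac{h^{2\beta}+\sigma^2\gamma^{-2}}{n\gamma^{d/2}}
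+\frac{(h^s+\sigma)h^{a-1}+h^{2\beta}+\sigma\gamma^{a-1}}{\sqrt n}. \tag{6}
$$

The use of differences matters here. The statistic $-\partial^2K_\gamma(X_j-X_i)R_iR_j$ has the same mean. Its variance bound, however, has $h^{2s}\gamma^{-2}$ in place of $h^{2\beta}$ in the second term of (6), which is much larger when $\gamma\ll h$.

### 3.4 Oscillations that the sample cannot detect

An oscillation of scale $\gamma$ and amplitude $\gamma^s$ has energy of order $\gamma^{2\beta}$. If its phase is random, a single observation says nothing about its frequency.

When $\gamma=rt\le r$, about $nt^d$ pairs of inputs are close enough to carry such information. The next result shows that a suitable random background limits the average contribution of each pair to $t^{4\beta}$.

**Proposition 3.4.** *Let $n$ be large and let $\gamma=rt\le r$ be a power of two. There are two priors on $\mathcal H^s$ under which the means of $\mathcal E(f)$ differ by $\Delta\asymp\gamma^{2\beta}$ and its variances are $O(r^{4\beta}/n)$.*

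*Suppose that $d\ge3$ and $\beta<d/2$, or that $d=2$ and $s<5/3$. Then the corresponding laws of the data satisfy, for every $\sigma\ge0$,*

$$
d_H^2(P_0,P_1)\lesssim n\,t^{d+4\beta}.
$$

### 3.5 The minimax rate

**Theorem 3.5 (Minimax rate).** *Suppose that $d\ge3$ and $s>1$, or that $d=2$ and $1<s<5/3$. Uniformly over $n\ge1$ and $\sigma\in[0,1]$,*

$$
\mathcal R(n,\sigma)\asymp\varepsilon_{\rm lin}+\varepsilon_{\rm noise}+\varepsilon_{\rm pair}.
$$

*The rate is attained by (5) with $\gamma=r\max\{t_0,t_4\}$. The upper bound, and the lower bound $\varepsilon_{\rm lin}+\varepsilon_{\rm noise}$, hold for all $d\ge2$ and $s>1$.*

*Remark 3.1 (Exact labels).* For $\sigma=0$ and $d\ge3$, the term $\varepsilon_{\rm pair}$ strictly dominates exactly when

$$
s<s_*(d)=\frac{12-d+\sqrt{9d^2+8d+16}}8 .
$$

We have $s_*(3)=5/2$, and $s_*(d)\sim d/4$ as $d$ grows. Any fixed smoothness thus falls in this regime in high dimension. Functions with Lipschitz gradient do so for every $d\ge3$.

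*Remark 3.2 (When noise starts to matter).* Noise below $n^{-s/d}$ does not affect the rate for recovering $f$. For the EGOP with $d\ge3$ and $s<s_*(d)$, the corresponding level is $n^{-s/d-1/(d+4\beta)}$, which is polynomially smaller.

## 4 Extensions to planar data and other sampling designs

### 4.1 Planar data

A third input that is nearly collinear with a close pair helps predict the slope across the pair. In the plane, when $s>5/3$, such triples are frequent enough to change the rate.

In this subsection $d=2$ and $s>5/3$. Define

$$
q=3-\frac2a\in(0,1],\qquad
\kappa=2+4\beta-aq=\begin{cases}s+3,&s\le2,\\4s-3,&s\ge2.\end{cases}
$$

We say that a kernel $k$ has *size* $(M,\alpha)$ if it is supported in $B(0,\alpha)$ and $|k|\le M\alpha^{-4}$.

**Lemma 4.1 (Change of scale).** *Suppose $\sigma\le r^s$ and $8\alpha\le\ell\le r<1/4$. Put $\eta=(\ell/r)^a$ and assume $\sigma\le\alpha r^\beta\eta$.*

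*For every kernel $k$ of size $(M,\alpha)$, there are a kernel $k'$ of size $(C_0M,\ell)$ and a third-order U-statistic $U_3$ of the residuals such that*

$$
\int kD=\mathbb E[U_3\mid\hat f]+\int k'D,\qquad
\mathbb E\operatorname{Var}(U_3\mid\hat f)\lesssim\frac{M^2r^{4\beta}}n\Big(\frac r\alpha\Big)^2\eta^q .
$$

*The constant $C_0\ge1$ is absolute.*

Repeated use of the lemma carries $k_\gamma$ to the scale $r$, where pairs are plentiful.

**Theorem 4.2 (Planar rate).** *For $d=2$ and $s>5/3$, uniformly over $n\ge1$ and $\sigma\in[0,1]$,*

$$
\mathcal R(n,\sigma)\asymp\varepsilon_{\rm lin}+\varepsilon_{\rm noise}+\varepsilon_{\rm tri}+\varepsilon_{\rm mix},
\qquad
\varepsilon_{\rm tri}=n^{-\beta-2\beta/\kappa},\quad
\varepsilon_{\rm mix}=(rt_q)^{2\beta}.
$$

*For $d=2$ and $s=5/3$, the upper bound of Theorem 3.5 holds. The lower bound holds with $\varepsilon_{\rm pair}$ replaced by $\varepsilon_{\rm pair}(\log en)^{-2/7}$.*

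For example, when $s=2$ the rate is $n^{-7/5}+\sigma^{2/7}/n+(\sigma^2/n)^{2/5}$. The middle term dominates for $n^{-7/5}\ll\sigma\ll n^{-7/6}$. Thus the planar risk can be much larger than the sum of the noiseless rate and the classical noisy rate.

### 4.2 Non-uniform inputs

**Theorem 4.3.** *Let $p$ be a known, positive $C^\infty$ density on $\mathbb T^d$. All the bounds of Theorems 3.5 and 4.2 hold for the minimax risk $\mathcal R_p(n,\sigma)$ of estimating $\int\nabla f\nabla f^Tp$ from the data (1).*

### 4.3 Fixed designs and chosen queries

**Proposition 4.4.** *Let $\sigma=0$ and $p\equiv1$.*

*(i) Every estimator of $G$ based on $n$ fixed inputs has worst-case risk $\gtrsim n^{-\min\{s,2\beta\}/d}$.*

*(ii) There is an estimator based on $n$ randomized, non-adaptive queries with risk $\lesssim n^{-\min\{s,2\beta\}/d-1/2}$.*

For $d\ge3$ and $1<s<s_*(d)$, the exponent of $\varepsilon_{\rm pair}$ lies strictly between these two exponents. This answers Question 2.

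## 5 Discussion

At low noise and moderate smoothness, the error in estimating the EGOP is governed by rare configurations of inputs. These are close pairs in dimension three and higher, and also nearly collinear triples in the plane.

Our analysis assumes a periodic domain, a known input density, and known $s$ and $\sigma$. An unknown density would add its own estimation error, and a boundary would add a term to (4). We have not treated $d=1$, and the logarithmic gap at $(d,s)=(2,5/3)$ remains. The pilot fit involves a projection onto $\mathcal H^s$, and it would be useful to replace it by a cheaper procedure with the guarantees of Lemma 3.1.

## Appendix A: Proofs

The bound $\mathcal R\gtrsim\varepsilon_{\rm lin}$ is proved below for every $n$. Since $G$ is bounded on $\mathcal H^s$, all other risk bounds need only be proved for $n$ larger than a constant.

### A.1 Auxiliary lemmas

**Lemma A.1.** *Let $Z_i=(X_i,\xi_i)$ and $j\in\{2,3\}$. Let $U$ be the average of $T(Z_{i_1},\dots,Z_{i_j})$ over distinct indices. Then*

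$$
\operatorname{Var}U\lesssim\sum_{\emptyset\ne S\subset\{1,\dots,j\}}n^{-|S|}\,\mathbb E\big(\mathbb E[T\mid Z_S]\big)^2 .
$$

*If $T$ vanishes unless all its inputs lie within distance $r$ of the first, then $\operatorname{Var}U\lesssim n^{-j}\mathbb ET^2$.*

*Proof.* The first claim is Hoeffding's variance formula [13], applied to the symmetrization of $T$. In the second case, $\mathbb P(T\ne0\mid Z_S)\lesssim n^{-(j-|S|)}$. The claim follows from the conditional Cauchy–Schwarz inequality. ∎

**Lemma A.2.** *Let $Z$ be a symmetric random vector with $|Z|\le z$, independent of a random vector $\Xi$.*

*(i) If $\Xi$ has density $\psi^4$, where $\psi\ge0$ is a fixed smooth function with compact support, then $d_H^2(\Xi,\Xi+Z)\lesssim z^4$.*

*(ii) If $\Xi\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$, then $d_H^2(\Xi,\Xi+Z)\lesssim z^4/\sigma^4$, uniformly in the dimension.*

*Proof.* (i) Since $d_H^2\le2$, we may assume $z\le1$. By convexity of $d_H^2$, it suffices to take $Z=\pm v$ with equal probabilities.

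Put $\psi_\pm=\psi(\cdot\pm v)$, $A=(\psi_+^2+\psi_-^2)/2$ and $B=(\psi_+^2-\psi_-^2)/2$. The square root of the density of $\Xi+Z$ is $\sqrt{A^2+B^2}$. Taylor's formula gives $|A-\psi^2|\lesssim|v|^2$. Where $A>0$,

$$
0\le\sqrt{A^2+B^2}-A\le B^2/A\le(\psi_+-\psi_-)^2\lesssim|v|^2 ,
$$

and $B=0$ where $A=0$. All these functions are supported in a fixed bounded set, so squaring and integrating proves (i).

(ii) We may assume $z\le\sigma$. With $Z'$ an independent copy of $Z$, we have $d_H^2\le\chi^2=\mathbb E\cosh(Z\cdot Z'/\sigma^2)-1\le z^4/\sigma^4$. ∎

**Lemma A.3.** *Suppose that under two priors on $\mathcal H^s$, the means of $\mathcal E(f)$ differ by $\Delta$ and its variances are at most $\Delta^2/128$. If $d_H(P_0,P_1)\le1/4$, then $\mathcal R\ge\Delta/16$.*

*Proof.* Under each prior, $\mathcal E(f)$ is within $\Delta/4$ of its mean with probability at least $7/8$. Given an estimator, select the prior whose mean is nearer to it. The two error probabilities of this test sum to at least $3/4$, because total variation is at most $d_H$. Hence, under one of the priors, the estimation error is at least $\Delta/4$ with probability at least $1/4$. ∎

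### A.2 Proofs in Section 3

**Proof of Lemma 3.1.** Choose nodes $z_1,\dots,z_L\in B(0,1/4)$ that are unisolvent for polynomials of degree at most $m$. By continuity of matrix inversion, there is $\delta\in(0,1/4)$ with the following property. For any probability measures $\mu_l$ on $B(z_l,\delta)$, there are uniformly bounded weights $c_l$ such that

$$
\sum_lc_l\int P\,d\mu_l=P(0)\qquad\text{for all polynomials $P$ of degree at most } m .
$$

Fix $x$. Call a scale $H=2^jh\le1$, $j\ge0$, *good* if each ball $x+HB(z_l,\delta)$ contains at least half its expected number of inputs. Since $nh^d\ge1$, Chernoff's bound shows that $2^jh$ fails to be good with probability at most $L\exp(-c2^{jd})$.

Let $H(x)$ be the smallest good scale, and put $H(x)=2$ if there is none. Summing over $j$ gives $\mathbb EH(x)^{4s}\lesssim h^{4s}$.

If no scale is good, set $\tilde f(x)=0$. Otherwise, let $\mu_l$ be the rescaled empirical measures of the balls at scale $H=H(x)$. Set $\tilde f(x)=\sum_lc_l\bar Y_l$, where $\bar Y_l$ is the mean label in the $l$-th ball. Given the inputs, the bias is $O(H^s)$ by Taylor's formula. The noise is Gaussian with variance $O(\sigma^2/(nH^d))=O(H^{2s})$. Integrating over $x$ gives $\mathbb E\|\tilde f-f\|_4^4\lesssim h^{4s}$.

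Fix a sequence that is $L^4$-dense in $\mathcal H^s$. Let $\bar f$ be its first element whose $L^4$ distance to $\tilde f$ is within $h^s$ of the infimum. Then $\|\bar f-f\|_4\le2\|\tilde f-f\|_4+h^s$.

For $s>2$, set $\hat f=\bar f$. For $s\le2$, set $\hat f=K_h*\bar f$, so that $\|\hat f-\bar f\|_\infty\lesssim h^s$ and $\|\nabla^2\hat f\|_\infty\lesssim h^{s-2}$. This proves the two deterministic bounds and the first moment bound.

For $1\le j\le m$, write $\nabla^ju=(\nabla^jK_h)*u+(\nabla^ju-K_h*\nabla^ju)$. It follows that

$$
\|\nabla^ju\|_4\lesssim h^{-j}\|u\|_4+h^{s-j}.
$$

The case $j=1$ gives the second moment bound. The third follows from $j=2$ when $s>2$, and from $\|u\|_{C^s}\lesssim1$ when $s\le2$. ∎

**Proof of Lemma 3.2.** Let $u_\omega$ denote the Fourier coefficients of $u$, and $\mathcal FK$ the Fourier transform of $K$. Since $\int k_\gamma=0$, Parseval's identity gives

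$$
\int k_\gamma D=\sum_{\omega\in\mathbb Z^d}(2\pi e_0\cdot\omega)^2\,\mathcal FK(\gamma\omega)\,|u_\omega|^2 .
$$

We have $\|u-K_\delta*u\|_2\lesssim\delta^s$ for $\delta\le1$, and $|\mathcal FK|\le1/2$ outside a fixed ball. Hence

$$
\sum_{|\omega|\ge2^j}|u_\omega|^2\lesssim2^{-2js}. \tag{7}
$$

The moment conditions give $|1-\mathcal FK(z)|\lesssim\min\{1,|z|^{2s+1}\}$. The bias is therefore at most a constant times

$$
\sum_{j\ge0}2^{-2j\beta}\min\{1,(2^j\gamma)^{2s+1}\}\lesssim\gamma^{2\beta}. \qquad∎
$$

**Proof of Proposition 3.3.** Condition on the pilot. The sample mean in (5) is unbiased for the middle term of (4). Its standard deviation is $\lesssim(\|u\|_2+\sigma)h^{a-1}/\sqrt n$.

The kernel $T=k_\gamma(X_2-X_1)(R_2-R_1)^2$ is symmetric. Since $\|u(\cdot+v)-u\|_4\le|v|\,\|\nabla u\|_4$,

$$
\mathbb ET^2\lesssim\gamma^{-d}\big(\|\nabla u\|_4^4+\sigma^4\gamma^{-4}\big).
$$

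Using $\int k_\gamma=0$, we also have

$$
\mathbb E[T\mid Z_1]=\int k_\gamma(v)\big(u(X_1+v)-u(X_1)\big)^2dv-2\sigma\xi_1\int k_\gamma(v)\big(u(X_1+v)-u(X_1)\big)dv .
$$

The first integral has $L^2$ norm $\lesssim\|\nabla u\|_4^2$ by Minkowski's inequality. In the second we may subtract $\nabla u(X_1)\cdot v$, because $k_\gamma$ is even. That integral is thus $O(\gamma^{a-1})$.

Now apply Lemmas A.1 and 3.2, and average over the pilot using Lemma 3.1. ∎

**Proof of Proposition 3.4.** Steps 1–4 hold for all $d\ge2$ and $s>1$. They will be used again for Theorem 4.2.

*Step 1: the priors.* Divide the torus into cubes $Q$ of side $\gamma$, called cells, with corners $x_Q$. Fix a nonzero function $\chi\ge0$ in $C_c^\infty((0,1)^d)$. Under prior $j\in\{0,1\}$, put

$$
\phi_Q(x)=c_0\gamma^s\chi(y)\cos(jy_1+\vartheta_Q),\qquad y=(x-x_Q)/\gamma,
$$

where the phases $\vartheta_Q$ are independent and uniform on $[0,2\pi]$. The law of $\phi_Q$ is symmetric. For each fixed $x$, the law of $\phi_Q(x)$ does not depend on $j$.

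Fix a smooth cutoff $\Psi$ that equals one on $B(0,2\sqrt d)$ and is supported in $B(0,3\sqrt d)$. For every power of two $\lambda\in[\gamma,r]$ and every $z\in\lambda\mathbb Z^d/\mathbb Z^d$, define the *mask*

$$
g_{\lambda,z}(x)=c_0\lambda^s(\lambda/r)^\zeta\,(\Psi P_{\lambda,z})\Big(\frac{x-z}\lambda\Big).
$$

The $P_{\lambda,z}$ are polynomials of degree at most two. Their coefficient vectors are independent of each other and of the phases, with a density as in Lemma A.2(i).

We take $\zeta=0$ if $\beta<1$. If $\beta\ge1$, we take a small $\zeta>0$ depending on $(d,s)$. The random function is

$$
f=\sum_Q\phi_Q+\sum_{\lambda,z}g_{\lambda,z}.
$$

The masks of one level have bounded overlap. Hence the derivatives of order $i$ of their sum are $O(\lambda^{s-i}(\lambda/r)^\zeta)$.

If $\zeta>0$, the $C^s$ norms of the levels are summable. If $\beta<1$, the gradient increment of level $\lambda$ over a distance $\delta$ is $O(\min\{\lambda^\beta,\lambda^{\beta-1}\delta\})$, and these bounds sum to $O(\delta^\beta)$. In both cases $f\in\mathcal H^s$ for a small constant $c_0$, and $\|\nabla f\|_\infty\lesssim r^\beta$.

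Cross terms involving a $\phi_Q$ have mean zero. The two means of $\mathcal E(f)$ therefore differ by

$$
\Delta=\tfrac12c_0^2\gamma^{2\beta}\int\chi^2 .
$$

Resampling one mask of level $\lambda$ changes $\mathcal E(f)$ by $O(\lambda^{d+\beta}r^\beta)$. The same holds for one phase, with $\lambda=\gamma$. The Efron–Stein inequality [4] gives

$$
\operatorname{Var}\mathcal E(f)\lesssim\sum_\lambda\lambda^{d+2\beta}r^{2\beta}\lesssim r^{4\beta}/n .
$$

*Step 2: reduction to crowded cells.* Condition on the inputs, and call a cell *crowded* if it contains $N\ge2$ of them. We can account for the values of $\phi_Q$ in a crowded cell in three ways. In each case, the *cost* is the squared Hellinger distance between the laws of the resulting block under the two priors.

- Keep these values as a separate block. The cost is at most $2$.
- If $\sigma>0$, add them to the noise at the $N$ inputs. By Lemma A.2(ii) and the triangle inequality, the cost is $\lesssim N^2V$, where $V=(\gamma^s/\sigma)^4=(t^s/\tau)^4$.
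- Choose a mask whose cutoff equals one on $Q$ and whose support contains at most three inputs. Shift its coefficients, linearly in $\phi_Q$, so that the change in the mask equals $\phi_Q$ at every input. By Lemma A.2(i), the cost is at most a constant times the fourth power of the largest possible shift.

For the third option, it suffices that the added polynomial interpolate $\phi_Q$ at the inputs in the support. Indeed, the cutoff equals one on $Q$, and $\phi_Q$ vanishes outside $Q$. No mask can be chosen by two crowded cells, since its support would then contain four inputs.

Now collect the blocks of the crowded cells, the values $\phi_Q(X_i)$ in cells with one input, and all unused masks and noise variables. These are independent. The labels are a function of them, and this function is the same under both priors. Only the blocks of crowded cells have different laws.

By data processing and subadditivity of $d_H^2$, the conditional squared Hellinger distance is at most the sum of the costs.

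*Step 3: the cost of one cell.* Measure lengths in units of $r$ and function values in units of $c_0r^s$. Then $\phi=\phi_Q$ satisfies $|\nabla^i\phi|\lesssim t^{s-i}$ for $i\le2$. A mask of level $\lambda$ has amplitude $\lambda^{s+\zeta}$.

Let $x_1,x_2$ be inputs in $Q$. Among all other inputs, let $x_3$ and $x_4$ be the nearest and second nearest to $x_1$. With $b=4\sqrt d$, define

$$
\rho'=\min\Big\{1,\frac{|x_3-x_1|}b\Big\},\qquad
\rho=\min\Big\{1,\frac{|x_4-x_1|}b\Big\},\qquad
\ell=\max\{t,\rho'\}.
$$

Let $\theta$ be the sine of the angle between $x_2-x_1$ and $x_3-x_1$. It is positive almost surely.

The mask of level $\lambda\ge t$ centered nearest to $x_1$ has cutoff one on $Q$, and its support lies in the open ball $B(x_1,b\lambda)$. Adding a quadratic polynomial $P$ under this cutoff shifts the coefficients by

$$
\lesssim\lambda^{-s-\zeta}\big(|P(x_1)|+\lambda|\nabla P(x_1)|+\lambda^2|\nabla^2P|\big).
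$$

Assume $\rho\ge t$, which implies $N\le3$. We use three interpolants. Levels are rounded down to the nearest available one, which loses at most a factor of two.

(A) The affine function

$$
L(x)=\phi(x_1)+\int_0^1\nabla\phi\big(x_1+y(x_2-x_1)\big)\,dy\cdot(x-x_1)
$$

interpolates $\phi$ at $x_1,x_2$. If $\rho'\ge t$, we use it at level $\rho'=\ell$. The shift is $\lesssim t^\beta\ell^{-\beta-\zeta}$.

When $\rho'=1$, option (A) is all we need. In (B) and (C) we assume $\rho'<1$.

(B) The difference quotients of $\phi$ from $x_1$ to $x_2$ and to $x_3$ are $O(t^\beta)$. Hence an affine function with gradient $O(t^\beta/\theta)$ interpolates $\phi$ at all three points. At level $\rho$, the shift is $\lesssim t^\beta\rho^{-\beta-\zeta}/\theta$.

(C) The Kergin interpolant [16] is $P(x)=L(x)+(x-x_1)^TS(x-x_2)$, where

$$
S=\int_0^1\!\!\int_0^y\nabla^2\phi\big(x_1+y(x_2-x_1)+y'(x_3-x_2)\big)\,dy'\,dy .
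$$

It agrees with $\phi$ at $x_1,x_2$, and also at $x_3$ by the fundamental theorem of calculus. The integrand vanishes unless $y'|x_3-x_2|\le\sqrt d\,t$. Thus $|S|\lesssim t^\beta/\ell$. At level $\rho$, the shift is $\lesssim t^\beta\rho^{-\beta-\zeta}(\rho/\ell)$.

Put

$$
\eta=\theta+(\ell/\rho)^a,\qquad W=t^{4\beta}\rho^{-4(\beta+\zeta)} .
$$

We conclude that

$$
\text{cost}\lesssim W\eta^{-4}\qquad\text{on }\{\rho\ge t\}. \tag{8}
$$

For $\rho'=1$ this follows from (A). Otherwise, take the better of (B) and (C) if $\beta\ge1$, and the better of (A) and (B) if $\beta<1$. In the last case (A) is unavailable when $\rho'<t$. But then $\ell=t$ and its stated bound equals one, so keeping a separate block has the same cost.

*Step 4: averaging over the inputs.* The sum over crowded cells is at most the sum over ordered pairs of inputs that share a cell. The expected number of such pairs is at most $n^2\gamma^d=nt^d$. Therefore

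$$
d_H^2(P_0,P_1)\le nt^d\,\sup_{x_1,x_2}\mathbb E[\text{cost}\mid x_1,x_2], \tag{9}
$$

where the supremum is over distinct points of one cell.

Given $x_1,x_2$, the other inputs are independent and uniform. The event $\rho\le y<1$ requires two of them in a ball of radius $by$.

Given also $\rho<1$, the point $x_3$ is uniform in $B(x_1,b\rho)$. Given $\rho=1$, it is either outside this ball or uniform in it. The event $\eta\le y<1$ requires both $\theta\le y$ and $|x_3-x_1|\le b\rho y^{1/a}$. Consequently, for all $y>0$,

$$
\mathbb P(\rho\le y)\lesssim y^{2d},\qquad
\mathbb P(\eta\le y\mid\rho)\lesssim y^\nu,\qquad \nu=d-1+\frac da . \tag{10}
$$

*Step 5: conclusion.* Under the hypotheses of the proposition, $\nu>4$ and $4\beta<2d$. Choose $\zeta$ so that $4(\beta+\zeta)<2d$. By (8) and (10),

$$
\mathbb E[\text{cost}]\lesssim t^{2d}+t^{4\beta}\,\mathbb E\rho^{-4(\beta+\zeta)}\lesssim t^{4\beta}.
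$$

Substituting in (9) finishes the proof. ∎

**Proof of Theorem 3.5.**

*Upper bound.* The chosen bandwidth satisfies

$$
\gamma\le h,\qquad
\gamma^{2\beta}=\max\{\varepsilon_{\rm pair},\varepsilon_{\rm noise}\},\qquad
\sigma^2/n\le\gamma^{2s+d/2}.
$$

Also, $h>r$ implies $h^s\le\sigma$. We bound the second and third terms of (6).

First, $\sigma^2/(n\gamma^{2+d/2})\le\gamma^{2\beta}$. If $h=r$, then $h^{2\beta}/(n\gamma^{d/2})\le\varepsilon_{\rm pair}$ because $\gamma\ge rt_0$. If $h>r$, then $h^{2\beta}\le\sigma^2/\gamma^2$. So the second term is $O(\gamma^{2\beta})$.

If $s\ge2$, then $a=1$ and $h^{2\beta}\le h^s\le r^s+\sigma$. The third term is then $O(\varepsilon_{\rm lin})$.

If $s<2$, the third term is $\lesssim(h^{2\beta}+\sigma\gamma^{\beta-1})/\sqrt n$. Here $\sigma\gamma^{\beta-1}/\sqrt n\le\gamma^{2\beta+d/4}$. Finally, $h^{2\beta}/\sqrt n\le\varepsilon_{\rm pair}$ when $h=r$, and $h^{2\beta}\le\sigma\gamma^{\beta-1}$ when $h>r$.

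*Lower bound $\varepsilon_{\rm lin}$.* Let $f_0=c_0\cos(2\pi x_1)$ with $c_0$ small. For $\sigma>0$, compare $f_0$ and $(1+\sigma/\sqrt n)f_0$. The Kullback–Leibler divergence is $c_0^2/4$, and the energies differ by $\gtrsim\sigma/\sqrt n$. Lemma A.3 gives $\mathcal R\gtrsim\sigma/\sqrt n$.

For the other part we use Bakhvalov's argument [1]. Place $2n$ disjoint cubes of side $\delta\asymp r$ in the slab $|x_1|\le1/6$. Let $\chi_l$ be $c_0\delta^s$ times the copy of $\chi$ rescaled to the $l$-th cube. For independent uniform signs $\epsilon_l$,

$$
\mathcal E\Big(f_0+\sum_l\epsilon_l\chi_l\Big)=\text{const}+\sum_l\epsilon_lw_l,\qquad
w_l=-2\int\chi_l\,\partial_1^2f_0\asymp r^{s+d}. \tag{11}
$$

At least $n$ cubes contain no input. Their signs remain independent and uniform given the data and the other signs. Symmetry and Khintchine's inequality give $\mathcal R\gtrsim\sqrt n\,r^{s+d}=r^s/\sqrt n$.

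*Lower bound $\varepsilon_{\rm noise}$.* Let $\sigma>0$. Use the priors of Step 1 without masks, in which case $\gamma\le r$ is not needed. We still have $\Delta\asymp\gamma^{2\beta}$, and the variances are now $O(\gamma^{4\beta+d})$.

In every crowded cell, add $\phi_Q$ to the noise. Since $N^2\le2N(N-1)$ for $N\ge2$, Step 2 gives

$$
d_H^2(P_0,P_1)\lesssim n^2\gamma^{d+4s}/\sigma^4 .
$$

Take $\gamma$ to be a power of two within a factor of two of $c\,(\sigma^2/n)^{2/(4s+d)}$, with $c$ small. Lemma A.3 gives $\mathcal R\gtrsim\varepsilon_{\rm noise}$.

*Lower bound $\varepsilon_{\rm pair}$.* If $d\ge3$ and $\beta\ge d/2$, then

$$
2(\beta-1)(d+4\beta)\ge3d(d-2)\ge d^2 ,
$$

so $\varepsilon_{\rm pair}\le\varepsilon_{\rm lin}$ by (3).

In the remaining cases, apply Proposition 3.4 with $t$ within a factor of two of $ct_0$, for a small constant $c$. The Hellinger distance is then at most $1/4$. The ratio of the variances to $\Delta^2$ is $O(1/(nt^{4\beta}))$, which tends to zero. Lemma A.3 finishes the proof. ∎

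### A.3 Proofs in Section 4.1

**Proof of Lemma 4.1.** Fix a smooth probability density $\varphi$ supported in $[1/4,1/2]$. For a unit vector $e\in\mathbb R^2$, define the probability density

$$
\varphi_e(w)=\frac2{\eta\ell^2}\,\varphi\Big(\frac{w\cdot e}\ell\Big)\,\mathbf 1\{|w\cdot e^\perp|\le\eta\ell/4\}.
$$

For three observations, put

$$
v=X_2-X_1,\quad w=X_3-X_1,\quad e=\frac v{|v|},\quad
\lambda=\frac{|v|}{w\cdot e},\quad A=R_2-R_1,\quad B=R_3-R_1 .
$$

Let $U_3$ be the U-statistic with kernel

$$
T=k(v)\,\varphi_e(w)\,\frac{(A-\lambda B)^2}{1-\lambda},
$$

taken to be zero when $k(v)\varphi_e(w)=0$. On its support, $|w|\le\ell$ and $0\le\lambda\le4\alpha/\ell\le1/2$.

*The mean.* We use the algebraic identity

$$
A^2=\frac{(A-\lambda B)^2}{1-\lambda}+\lambda B^2-\frac\lambda{1-\lambda}(B-A)^2,
\qquad\frac\lambda{1-\lambda}=\frac{|v|}{(w-v)\cdot e}.
$$

Given the pilot and $(v,w)$, the means of $A^2$, $B^2$ and $(B-A)^2$ are $D(v)$, $D(w)$ and $D(w-v)$. Integrate the identity against $k(v)\varphi_e(w)$, and substitute $z=w-v$ in the last term. This gives the claimed identity with

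$$
k'(z)=\int k(v)\,|v|\,\frac{\varphi_e(z)-\varphi_e(z+v)}{z\cdot e}\,dv .
$$

The shift $v$ is parallel to $e$, so the numerator is $O(\alpha/(\eta\ell^3))$. It vanishes unless

$$
\ell/8\le z\cdot e\le\ell/2\qquad\text{and}\qquad|z\cdot e^\perp|\le\eta\ell/4 .
$$

These conditions force $|z|\le\ell$. For fixed $z$, they restrict $v\in B(0,\alpha)$ to a set of area $O(\eta\alpha^2)$. Therefore, with absolute constants,

$$
|k'(z)|\lesssim M\alpha^{-4}\cdot\alpha\cdot\frac\alpha{\eta\ell^4}\cdot\eta\alpha^2=M\ell^{-4}.
$$

*The variance.* The noiseless part of $A-\lambda B$ at $X_1=x$ equals

$$
\nabla u(x)\cdot(v-\lambda w)+\int_0^1\big(\nabla u(x+yv)-\nabla u(x)\big)\cdot v\,dy-\lambda\int_0^1\big(\nabla u(x+yw)-\nabla u(x)\big)\cdot w\,dy .
$$

On the support of $T$ we have $|v-\lambda w|\le\alpha\eta$ and $\lambda|w|\le4\alpha$. Also $h=r$, since $\sigma\le r^s$. By Lemma 3.1, the $L^4$ norm of this expression over $x$ and the pilot is $O(\alpha r^\beta\eta)$. The noise obeys the same bound by assumption. Hence

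$$
\mathbb ET^2\lesssim M^2\alpha^{-6}(\eta\ell^2)^{-1}(\alpha r^\beta\eta)^4 .
$$

Apply the second part of Lemma A.1, and use $n^{-2}=r^4$ and $(r/\ell)^2=\eta^{-2/a}$. ∎

**Proof of Theorem 4.2.** First let $s>5/3$.

*Upper bound.* If $\tau\ge t_0$, then $\varepsilon_{\rm pair}\le\varepsilon_{\rm noise}$ by (2), and Theorem 3.5 suffices.

Assume $\tau<t_0$, so that $h=r$. Put $t=\max\{n^{-1/\kappa},t_q\}$ and $\gamma=rt$. Then $\tau\le t\le t_0$. With $\Lambda=\max\{8,4C_0^2\}$, define

$$
\alpha_0=\gamma,\qquad
\alpha_1=\max\{\Lambda\gamma,\ r(\tau/t)^{1/a}\},\qquad
\alpha_{j+1}=\Lambda\alpha_j\quad(j\ge1),
$$

and let $\eta_j=(\alpha_j/r)^a$. For large $n$ we have $\alpha_1\le r$. Let $J$ be the largest index with $\alpha_J\le r$.

For $j<J$ we have $\sigma/\alpha_j\le r^\beta\tau/t\le r^\beta\eta_{j+1}$. Thus Lemma 4.1 applies successively to the scales $(\alpha_j,\alpha_{j+1})$, starting from $k_\gamma$. It yields statistics $U_3^{(0)},\dots,U_3^{(J-1)}$ and a final kernel $k^{(J)}$ of size $(O(C_0^J),\alpha_J)$.

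In (5), replace $U[k_\gamma]$ by

$$
\sum_{j<J}U_3^{(j)}+U[k^{(J)}].
$$

The conditional mean is unchanged, so the bias is $O(\gamma^{2\beta})$.

Put $\Sigma=r^{2\beta}\big(\eta_1^q/(nt^2)\big)^{1/2}$. We have $\alpha_j\ge\Lambda^j\gamma$, $\eta_{j+1}=\Lambda^{aj}\eta_1$ and $aq\le1$. The root mean square deviation of $U_3^{(j)}$ from its conditional mean is therefore

$$
\lesssim C_0^j\Lambda^{-j/2}\Sigma\le2^{-j}\Sigma .
$$

Since $\alpha_J\asymp r$ and $\sigma\le r^s$, Lemmas A.1 and 3.1 bound the corresponding deviation of $U[k^{(J)}]$ by $O(C_0^Jr^{2\beta}/\sqrt n)$. This is $O(\Sigma)$, because

$$
C_0^{2J}\le\Lambda^J\le1/t\le\eta_1^q/t^2 .
$$

By the choice of $t$,

$$
\frac{\eta_1^q}{nt^2}\lesssim\frac{t^{aq}+(\tau/t)^q}{nt^2}\le2t^{4\beta}.
$$

So $\Sigma\lesssim\gamma^{2\beta}=\max\{\varepsilon_{\rm tri},\varepsilon_{\rm mix}\}$.

The sample mean in (5) contributes $O(r^{\min\{s,2\beta\}}/\sqrt n)$. This is $O(\varepsilon_{\rm lin}+\varepsilon_{\rm tri})$, since $\kappa>4\beta$.

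*Lower bounds.* The terms $\varepsilon_{\rm lin}$ and $\varepsilon_{\rm noise}$ are covered by Theorem 3.5. For the other two we use Steps 1–4 in the proof of Proposition 3.4, with the notation of that proof. Now $\nu=4-q<4$. By (10), for any $A>0$ that depends only on $\rho$,

$$
\mathbb E\big[\min\{A,W\eta^{-4}\}\mid\rho\big]\lesssim\int_0^A(W/y)^{\nu/4}\,dy\lesssim A^{q/4}W^{\nu/4}. \tag{12}
$$

*The term $\varepsilon_{\rm tri}$.* If $s\ge9/4$, then $(s-2)(4s-3)\ge1$, which gives $\varepsilon_{\rm tri}\le r^s/\sqrt n$.

If $s<9/4$, choose $\zeta$ so that $4(\beta+\zeta)-aq<4$. Since $\eta\ge(t/\rho)^a$, we may take $A=W(t/\rho)^{-4a}$ in (12). Together with (8) and (10), this gives

$$
\mathbb E[\text{cost}]\lesssim t^4+t^{4\beta-aq}\,\mathbb E\rho^{-4(\beta+\zeta)+aq}\lesssim t^{4\beta-aq}.
$$

By (9), $d_H^2\lesssim nt^\kappa$. Take $t$ within a factor of two of $cn^{-1/\kappa}$, with $c$ small. Then $nt^{4\beta}\to\infty$, and Lemma A.3 gives $\mathcal R\gtrsim\varepsilon_{\rm tri}$.

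*The term $\varepsilon_{\rm mix}$.* Three cases are already covered.

- If $\tau\ge t_0$, then $\varepsilon_{\rm mix}\le\varepsilon_{\rm noise}$ by (2).
- If $t_q\le n^{-1/\kappa}$, then $\varepsilon_{\rm mix}\le\varepsilon_{\rm tri}$.
- If $\tau<t_0$ and $s\ge7/3$, then $\varepsilon_{\rm mix}\le\varepsilon_{\rm pair}\le\varepsilon_{\rm lin}$ by (2) and (3).

In the remaining case, $\sigma>0$, $n^{-1/\kappa}<t_q\le t_0$ and $\nu\beta<4$. Choose $\zeta$ so that $\nu(\beta+\zeta)<4$.

On $\{\rho\ge t\}$ we have $N\le3$, so the cost is $\lesssim\min\{V,W\eta^{-4}\}$. By (10) and (12), this event contributes $O(V^{q/4}t^{\nu\beta})$ to the expected cost.

On $\{\rho<t\}$ the cost is $\lesssim\min\{1,N^2V\}\le NV^{q/4}$. Let $N'$ count the inputs other than $x_1,x_2$ in $B(x_1,bt)$. On this event $N'\ge2$, so $N\le2+N'\le2N'(N'-1)$. Since $\mathbb EN'(N'-1)\lesssim t^4\le t^{\nu\beta}$, this event also contributes $O(V^{q/4}t^{\nu\beta})$.

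By (9),

$$
d_H^2\lesssim nt^2V^{q/4}t^{\nu\beta}=n\,t^{2+4\beta+q}\,\tau^{-q}.
$$

Take $t$ within a factor of two of $ct_q$. Again $nt^{4\beta}\to\infty$, and Lemma A.3 gives $\mathcal R\gtrsim\varepsilon_{\rm mix}$.

*The case $s=5/3$.* Here $\nu=4$ and $\zeta=0$. Since $\eta\ge t^a$, (10) gives $\mathbb E[\eta^{-4}\mid\rho]\lesssim\log(e/t)$. As in Step 5,

$$
d_H^2\lesssim nt^{2+4\beta}\log(e/t).
$$

Take $t$ within a factor of two of $c\,(n\log en)^{-1/(2+4\beta)}$ and apply Lemma A.3. The resulting logarithmic exponent is $2\beta/(2+4\beta)=2/7$. ∎

### A.4 Proofs in Sections 4.2 and 4.3

**Proof of Theorem 4.3.** Put $g=\sqrt p\,f$ and $w_p=(\partial^2\sqrt p)/\sqrt p$. Integration by parts gives

$$
\int(\partial f)^2p=\mathcal E(g)+\int w_p\,g^2 . \tag{13}
$$

*Converting samples.* Start from a sample of $f$ with input density $p$. Retain each observation with probability $\min p/p(X_i)$, and multiply its label by $\sqrt{p(X_i)}/C$. For a large constant $C$, we have $g/C\in\mathcal H^s$ and the noise variance is at most $\sigma^2$. Adding independent Gaussian noise makes it exactly $\sigma^2$.

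The result is a uniform sample of $g/C$, of size at least $cn$ with probability $1-e^{-c'n}$. Conversely, thinning a uniform sample of $g$ with probability $p/\max p$ gives, in the same way, a sample of $g/(C\sqrt p)$ with input density $p$.

On the exceptional events we output zero, at an exponentially small cost in risk. The extra randomization can be averaged out because the loss is convex.

*The last term of (13).* Under uniform sampling, let $\hat g$ be the pilot of Lemma 3.1 and put $u=g-\hat g$. Estimate $\int w_pg^2$ by

$$
\int w_p\hat g^2+\frac2n\sum_i(w_p\hat g)(X_i)R_i+\frac1{n(n-1)}\sum_{i\ne j}w_p(X_i)K_\gamma(X_j-X_i)R_iR_j .
$$

The conditional bias is $\int w_pu\,(K_\gamma*u-u)$. Apply (7) to both $u$ and $w_pu$, with Cauchy–Schwarz on dyadic frequency shells. This shows that the bias is $O(\gamma^{2s})$.

Put $\bar\sigma=\sigma+r^s\ge h^s$. Averaged over the pilot, the U-statistic kernel has second moment $O(\gamma^{-d}\bar\sigma^4)$. Its first-order projections, and the summands of the sample mean, have second moment $O(\bar\sigma^2)$.

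Take $\gamma=(\bar\sigma^2/n)^{2/(4s+d)}$. Lemma A.1 bounds the risk by $O(\varepsilon_{\rm lin}+\varepsilon')$, where

$$
\varepsilon'=\Big(\frac{\sigma^2}n\Big)^{\frac{4s}{4s+d}}+n^{-\frac{2s}d-\frac{2s}{4s+d}} .
$$

The first term is at most $n^{-4/(4s+d)}\varepsilon_{\rm noise}$. The second is polynomially smaller than $\varepsilon_{\rm pair}$, and also than $\varepsilon_{\rm tri}$ when $d=2$ and $s>5/3$. Thus $\varepsilon'$ is negligible compared with the claimed rates, uniformly in $\sigma$.

*Conclusion.* The upper bounds follow from (13) and the first conversion. The reverse conversion gives, for a large integer constant $C$,

$$
\mathcal R(Cn,\sigma)\lesssim\mathcal R_p(n,\sigma)+\varepsilon_{\rm lin}+\varepsilon'+e^{-c'n}.
$$

It remains to show that $\mathcal R_p\gtrsim\varepsilon_{\rm lin}$. The two-point argument in the proof of Theorem 3.5 applies as before. In (11), replace the slab by a ball on which $-\partial_1(p\,\partial_1f_0)$ exceeds a positive constant. Such a ball exists because this continuous function has integral zero and is not identically zero. The weights $w_l=-2\int\chi_l\,\partial_1(p\,\partial_1f_0)$ are again of order $r^{s+d}$, and the same conclusion follows. ∎

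**Proof of Proposition 4.4.** (i) Of the $2n$ cubes in (11), at least $n$ contain no input. Let $g$ be the sum of the bumps $\chi_l$ on these cubes. The functions $0$ and $g$ give the same labels, and their energies differ by $\gtrsim r^{2\beta}$. The functions $f_0+g$ and $f_0-g$ also give the same labels, and their energies differ by $\gtrsim r^s$.

(ii) In addition to the two uniform samples, query $f$ at the points $X_i+\gamma e_0$. In (5), replace $U[k_\gamma]$ by

$$
\frac1n\sum_{i=1}^n\frac{\big(u(X_i+\gamma e_0)-u(X_i)\big)^2}{\gamma^2}.
$$

Its conditional variance is at most $\|\nabla u\|_4^4/n$ for every $\gamma$. Its bias is $O(\gamma^a)$, which is negligible for small enough $\gamma$. By Lemma 3.1, the total risk is

$$
\lesssim\frac{r^{s+a-1}+r^{2\beta}}{\sqrt n}\lesssim n^{-\min\{s,2\beta\}/d-1/2}.
$$

Repeating this for the finitely many directions needed for polarization uses $O(n)$ queries. Rescaling $n$ finishes the proof. ∎
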